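# ReLU Bottleneck Networks and their Transition to Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a ball of radius $O(1)$ around random initialization, a wide network is linear in its weights, and $O(\gamma^{-2})$ samples suffice to learn the ball to accuracy $\gamma$. Zhu, Pandit and Belkin showed that $B-1$ bottleneck layers turn a wide *linear* network into a polynomial of degree $B$ in this ball. We show that for ReLU networks the governing number is $2^B$. The network is a Hölder function of its weights with exponent exactly $2^{1-B}$, and the sample complexity of the ball is $\Theta(\gamma^{-2^B})$. Thus each bottleneck squares the sample complexity, whatever the depth between bottlenecks. With $(1+o(1))\log_2\log n$ bottlenecks, and no fewer, a ball of fixed radius contains an exact fit to every labeling of $n$ separated points. If the bottlenecks are at least as wide as the input, a ball of fixed radius becomes a universal approximator as their number grows.

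## 1 Introduction

Much of the theory of wide neural networks (WNNs) takes place in a ball of radius $O(1)$ around the random initialization. There the network is nearly linear in its weights [11, 14], and its Rademacher complexity on $n$ samples is $O(n^{-1/2})$ [4, 9]. A single narrow hidden layer destroys the linearity [14]. Zhu, Pandit and Belkin [18] found what replaces it in a bottleneck neural network (BNN) with linear activations: $B-1$ bottlenecks give a multilinear function of degree $B$. They observed that nonlinear activations behave differently, and that the generalization theory of WNNs says little about BNNs. This leaves the question:

> *How large is the class of functions that a nonlinear bottleneck network represents near its initialization?*

We answer it for ReLU. Each wide block still linearizes, and is no more expressive than a kernel machine. The cascade of blocks, however, can memorize a number of points that is doubly exponential in the number of bottlenecks, without any increase in the radius.

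### 1.1 Main contributions

Consider a ReLU network with $B-1$ bottlenecks and a ball of fixed radius.

1. The output is Hölder in the weights with exponent exactly $2^{1-B}$. It transitions to no polynomial of fixed degree. See Theorems 1 and 2.
2. The Rademacher complexity of the ball has order $n^{-1/2^B}$. The upper bound is independent of the width and the input dimension, and the lower bound applies to every learning algorithm. See Theorem 3.
3. If the first bottleneck is one neuron, the ball interpolates arbitrary bounded labels on $n$ separated points once $B\ge\log_2\log_2n+O(1)$. Polynomial width suffices, and the threshold is sharp to leading order. See Theorem 4.
4. If the bottlenecks are at least as wide as the input, the ball approximates every bounded $1/\varepsilon$-Lipschitz function within $\varepsilon$ once $B$ is of order $\log\log(1/\varepsilon)$. The radius does not depend on $\varepsilon$ or on the target. See Theorem 5.

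**A bottleneck takes a square root.** A ReLU layer of width $m$ with scalar input has about $m\delta$ kinks in an interval of length $\delta$. Shift each of the corresponding biases by $(m\delta)^{-1/2}$, with suitable signs. The weights move by $O(1)$, and the increment of the output across the interval changes by $\sqrt\delta$. After a bottleneck, the next block can repeat this, so a signal of size $\delta$ reaches constant size after $\log_2\log(1/\delta)$ blocks. The proofs carry out this iteration against the random initial function, at a total cost independent of the number of blocks, and show that nothing faster is possible.

### 1.2 Background and related works

At initialization, wide BNNs are deep Gaussian processes [1]. Their gradient flow with one bottleneck was derived in [13]. Linearization of a ReLU block is due to [2, 9], and we prove the uniform version that we need.

Bietti and Mairal [8] showed that the feature map of the two-layer ReLU tangent kernel is $1/2$-Hölder and not Lipschitz. Depth does not change the associated function space [7]. The multiplication of Hölder exponents under composition is familiar from nonparametric regression [16]. Our contribution is to show that this worst case is attained inside a fixed ball around a Gaussian initialization, and to determine the resulting capacity.

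Generalization bounds in terms of distance from initialization appear in [5, 10]. The closest negative result is by Magen and Shamir [15]. They construct a reference matrix and a Lipschitz function for which a unit Frobenius ball shatters arbitrarily many points. Here both the architecture and the initialization are standard. Work on memorization, such as [17], counts parameters and places them freely.

The plan of Theorem 5 is to shrink the domain, act at the small scale, and expand again. It is inspired by the proof of Bauer and Maor [6] that diffeomorphism groups have finite diameter in weak Sobolev metrics.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm of a tuple of weights, and $\sigma$ for ReLU. For $z\in\mathbb R^s$, let
$$\langle z\rangle=(1+|z|^2)^{1/2},\qquad \hat z=(z,1)/\sqrt{s+1}.$$
The extra coordinate provides biases. Inputs lie in $X=\{x\in\mathbb R^d:|x|\le\sqrt d\}$.

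### 2.1 Bottleneck networks

**Definition 1 (WNN).** A block of depth $L\ge2$ and width $m$ is
$$f(\mathbf W;z)=W^{(L)}\varphi_{L-1}(\hat z),\qquad \varphi_0(u)=u,\qquad \varphi_\ell=\sqrt{2/m}\;\sigma(W^{(\ell)}\varphi_{\ell-1}).$$

**Definition 2 (BNN).** A BNN with $B-1\ge1$ bottlenecks is a cascade $g(\mathcal W;\cdot)=f_B\circ\dots\circ f_1$ of blocks $f_b:\mathbb R^{d_{b-1}}\to\mathbb R^{d_b}$ of width $m$. Here $d_0=d$, $d_B=1$, and $d_b\le r$ for $b\ge1$. The depths may differ, and are at most $L$.

**Network initialization.** All weights are independent $\mathcal N(0,1)$. As in [18], $\mathbb B(R)$ is the set where each weight matrix is within Frobenius distance $R$ of its initial value. It contains the Euclidean ball $\mathbb B_2(R)=\{\|\mathcal W-\mathcal W_{\rm init}\|\le R\}$. Our upper bounds hold on $\mathbb B(R)$, and our constructions lie in $\mathbb B_2(R)$.

We write $z^0(x)=f_1(\mathbf W_{1,\rm init};x)$. For fixed $x\in X$ we have $\mathbb E|z^0(x)|^2=d_1|\hat x|^2\le r$.

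**Constants.** Fix a failure probability $p\in(0,1)$. The positive constants $c,C,K$ depend only on $L,r,p$, and on $R$ when a radius is given. They never depend on $B,d,m,n$. Each proof intersects a bounded number of events of probability $1-p$, and we rescale $p$ without comment.

### 2.2 The limit of one block

In this subsection $L$ is the depth of one block $\mathbb R^s\to\mathbb R^{s'}$ with $s'\le r$. Let $S$ be the unit sphere of $\mathbb R^{s+1}$, and let $\bar f(\mathbf W;u)=W^{(L)}\varphi_{L-1}(u)$. A function $F$ on $S$ is also read as the function $z\mapsto|\hat z|F(\hat z/|\hat z|)$ on $\mathbb R^s$. This turns $\bar f$ into $f$.

Put
$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad \kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi},\qquad \rho_0(t)=t,\qquad \rho_\ell=\kappa_1\circ\rho_{\ell-1}.$$
The covariance and the tangent kernel of the block are
$$\rho=\rho_{L-1},\qquad \theta=\sum_{\ell=1}^L\rho_{\ell-1}\prod_{j=\ell}^{L-1}\kappa_0(\rho_{j-1}).$$
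The power series of $\kappa_0-\frac12$ and $\kappa_1-\frac t2$ have nonnegative coefficients. Therefore
$$\theta-2^{2-L}t\kappa_0(t)\quad\text{and}\quad\rho-2^{1-L}t\quad\text{are positive semidefinite kernels on }S.\tag{1}$$
Since $\kappa_1(t)\ge t$, every factor in $\theta$ is within $\arccos t$ of $1$. Hence
$$\theta(1)=L,\qquad L-\theta(u\cdot u')\le C|u-u'|.\tag{2}$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $\theta$, with values in $\mathbb R^{s'}$.

**Lemma 1 (Linearization).** Let $m\ge(2s)^C$. With probability at least $1-e^{-m^c}$, there are linear maps $\Phi(u)$ from the weights to $\mathbb R^{s'}$ such that, for all $u,u'\in S$ and $\|\Delta\|\le R$, the following are each at most $m^{-1/8}$:
$$|\bar f(\mathbf W_{\rm init}+\Delta;u)-\bar f(\mathbf W_{\rm init};u)-\Phi(u)\Delta|,$$
$$\|\Phi(u)\Phi(u')^*-\theta(u\cdot u')I\|_{\rm op},\qquad|\varphi_{L-1}(u)\cdot\varphi_{L-1}(u')-\rho(u\cdot u')|.$$
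In the last expression $\varphi_{L-1}$ is taken at initialization.

**Lemma 2 (Block limit).** Let $s\le r$ and $m\ge C$. The initialization can be coupled with a centered Gaussian field $G$ whose coordinates are independent with covariance $\rho$, so that the following holds with probability at least $1-m^{-c}$. There is a linear contraction $T$ from $\mathcal H$ to the weights such that, for all $z$, $\|h\|_{\mathcal H}\le R$ and $\|\Delta\|\le R$,
$$|f(\mathbf W_{\rm init}+Th;z)-G(z)-h(z)|\le m^{-c}\langle z\rangle,$$
$$|f(\mathbf W_{\rm init}+\Delta;z)-G(z)-(T^*\Delta)(z)|\le m^{-c}\langle z\rangle.$$
Moreover, there is a random variable $A\ge1$, determined by $G$ and with $\mathbb EA^2\le C$, such that $G$ is $A$-Lipschitz on $S$ and
$$|G(z)|\le A\langle z\rangle,\qquad\|\nabla G(z)\|_{\rm op}\le A,\qquad\|\nabla G(z)-\nabla G(z')\|_{\rm op}\le A|z-z'|^{1/3}.\tag{3}$$

Both lemmas are proved in the Appendix. We write $G_b,T_b,A_b$ for block $b$. These are independent across blocks. To *install* $h_b$ means to give block $b$ the weights $\mathbf W_{b,\rm init}+T_bh_b$.

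## 3 ReLU network with one bottleneck

Fix an input with $|x|=\sqrt d$. The modulus of continuity of the network in its weights is
$$\omega(\varepsilon)=\sup\{|g(\mathcal W;x)-g(\mathcal W';x)|:\ \mathcal W,\mathcal W'\in\mathbb B(R),\ \|\mathcal W-\mathcal W'\|\le\varepsilon\}.$$
For the bilinear networks of [18], it is of order $\varepsilon$.

**Theorem 1 (Transition to a square root).** Let $B=2$, $R>0$, $0<\varepsilon\le c$ and $m\ge(d/\varepsilon)^C$. With probability at least $1-p$,
$$c\sqrt\varepsilon\le\omega(\varepsilon)\le C\sqrt\varepsilon.$$

*Proof.* We use the following properties of $\mathcal H$.

**Lemma 3.** Let $s\le r$.

(a) If $F=G+h$ and $\|h\|_{\mathcal H}\le R$, then $\langle F(z)\rangle\le CA\langle z\rangle$ and
$$|F(z)-F(z')|\le CA\max(\langle z\rangle,\langle z'\rangle)^{1/2}|z-z'|^{1/2}.$$

(b) Let $\zeta\in\mathbb R^s$ and $D>0$, and let $q$ have $C^{s+2}$ norm at most $N$ on $\{|v|\le2\}$. There is $h\in\mathcal H$ with $h(\zeta+Dv)=q(v)$ for $|v|\le1$ and
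$$\|h\|_{\mathcal H}^2\le C(\langle\zeta\rangle+D)^{s+1}N^2/D.$$

(c) If $s=1$ and $q$ is locally Lipschitz, then $q(z)$ and $zq(z)$ agree on $\mathbb R$ with elements of $\mathcal H$ of squared norm at most
$$C\Big(\sup|q|^2+\int|q'(z)|^2\langle z\rangle^2\,dz\Big),$$
provided this is finite. These elements depend linearly on $q$.

We may assume that $|z^0(x)|+A_2\le C$. If $\|\mathcal W-\mathcal W'\|\le\varepsilon$, Lemma 1 shows that the two bottleneck values differ by at most $C\varepsilon$. The two functions $T_2^*\Delta$ describing the second block also differ by at most $C\varepsilon$ on bounded sets. Lemmas 2 and 3(a) give the upper bound.

For the lower bound, Lemma 3(b) gives $h$ with $h(z^0(x)+\varepsilon v)=\mu\sqrt\varepsilon\,v_1$ for $|v|\le2$ and $\|h\|_{\mathcal H}\le C\mu$. Choose the constant $\mu$ so that $C\mu\le R$, and install $h$ in the second block. In the first block $\Phi(\hat x)\Phi(\hat x)^*\succeq I$, so some $\Delta$ with $\|\Delta\|\le\varepsilon$ satisfies $\Phi(\hat x)\Delta=\varepsilon e_1$. Adding $\Delta$ changes the output by at least $\mu\sqrt\varepsilon-C\varepsilon-Cm^{-c}/\sqrt\varepsilon\ge\mu\sqrt\varepsilon/2$. ∎

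### 3.1 Proof of Lemma 3

(a) By (2), $h$ is bounded and $1/2$-Hölder on $S$ with constant $C$. The same holds for $F$ with constant $CA$. The claim follows by homogeneity, using $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/\max(|v|,|v'|)$.

For (b) and (c) it suffices to treat one output coordinate. Let $w$ be a standard Gaussian vector in $\mathbb R^{s+1}$. Then $\kappa_0(u\cdot u')=2\Pr(w\cdot u>0,\ w\cdot u'>0)$. By (1), for any $\tilde\chi\in L^2$ and any coordinate $j$, the function
$$z\mapsto\hat z_j\,\mathbb E\big[\tilde\chi(w)\mathbf 1\{w\cdot\hat z>0\}\big]$$
belongs to $\mathcal H$, with norm at most $C\|\tilde\chi\|_{L^2}$.

The half-space $\{w\cdot\hat z>0\}$ has the form $\{\nu\cdot z>t\}$. Here $\nu$ is a uniform unit vector, and $t$ is independent of $\nu$ with density proportional to $\langle t\rangle^{-s-1}$. The last coordinate of $\hat z$ is constant. Consequently, if
$$h(z)=h_0+\mathbb E_\nu\int\chi(\nu,t)\mathbf 1\{\nu\cdot z>t\}\,dt,$$
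then $h$ and $z_jh$ have squared norm at most
$$C\Big(h_0^2+\mathbb E_\nu\int\chi(\nu,t)^2\langle t\rangle^{s+1}dt\Big).\tag{4}$$
Part (c) follows with $h_0=q(-\infty)$, $\chi(1,\cdot)=2q'$ and $\chi(-1,\cdot)=0$.

For (b), multiply $q$ by a cutoff equal to $1$ on the unit ball and supported in $\{|v|<2\}$. The Fourier transform of the product is at most $CN\langle\xi\rangle^{-s-2}$. Fourier inversion in polar coordinates gives $q(v)=\mathbb E_\nu q_\nu(\nu\cdot v)$ for $|v|\le1$, with real $q_\nu$ satisfying $|q_\nu|+|q_\nu'|\le CN$. For such $v$,
$$q_\nu(\nu\cdot v)=q_\nu(-1)+\int_{-1}^1q_\nu'(\tau)\mathbf 1\{\nu\cdot v>\tau\}\,d\tau.$$
Substitute $v=(z-\zeta)/D$ and $t=\nu\cdot\zeta+D\tau$. The resulting $\chi$ is at most $CN/D$ and is supported on $|t-\nu\cdot\zeta|\le D$. Now (4) gives the bound. ∎

## 4 ReLU networks with multiple bottlenecks

Throughout this section, $\alpha=2^{1-B}$.

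### 4.1 The network as a function of its weights

**Theorem 2 (Transition to Hölder exponent $2^{1-B}$).** Let $R>0$, $0<\varepsilon\le1$ and $m\ge(2^{2^B}d/\varepsilon)^C$. With probability at least $1-p$,
$$c\,\varepsilon^\alpha\le\omega(\varepsilon)\le C^B\varepsilon^\alpha.$$

*Proof.* We use two lemmas, proved in Appendix C. The first limits the amplification of errors.

**Lemma 4 (Stability).** With probability at least $1-p$, the following holds for all $F_b=G_b+h_b$ with $\|h_b\|_{\mathcal H}\le R$. Suppose that $\langle z_1\rangle,\langle z_1'\rangle\le N$ and $|z_1-z_1'|\le\varepsilon_1N$. Suppose also that, for $2\le b\le B$,
$$z_b=F_b(z_{b-1}),\qquad|z_b'-F_b(z_{b-1}')|\le\varepsilon_b\langle z_{b-1}'\rangle,\qquad\varepsilon_b\le C.$$
Then $|z_B-z_B'|\le C^BN\max_{1\le b\le B}\varepsilon_b^{2^{b-B}}$.

The second shows that this amplification can be achieved at a cost independent of $B$. Its constants do not depend on $R$.

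**Lemma 5 (Amplifier).** Let $1\le a<B$. Let $\zeta_a\in\mathbb R^{d_a}$ be independent of blocks $a+1,\dots,B$, with $\mathbb E|\zeta_a|^2\le C$. There is a constant $\eta_0\le1/100$ with the following property. Fix $0<\eta\le\eta_0$ and $0<\lambda\le2/\eta_0$, and put
$$\delta_b=\lambda\,2^{-j}\eta^{2^j},\qquad j=B-b.$$
Let $m\ge\delta_a^{-C}$. With probability at least $1-p$, there are weights for blocks $a+1,\dots,B$ at total Euclidean distance at most $C\sqrt\lambda$ from initialization, a number $\zeta_B$, and a function $\psi$, such that
$$\big|f_B\circ\dots\circ f_{a+1}(\zeta_a+\delta_av)-\zeta_B-\delta_B\psi(v)\big|\le\delta_B\delta_a\qquad(|v|\le3/2).$$
Here $\psi(0)=0$, and $\psi(v)-v_1$ is $1/8$-Lipschitz. One can arrange $\zeta_B=0$ at an additional distance $C$.

Note that $\delta_B=\lambda\eta$ and $\delta_a\le\delta_{B-1}\le1/100$.

For the upper bound in Theorem 2, take $\mathcal W,\mathcal W'$ within distance $\varepsilon$. By Lemmas 1 and 2, each network follows its cascade of functions $G_b+T_b^*\Delta_b$ with relative errors $m^{-c}\le\varepsilon$. The two cascades differ by relative errors $C\varepsilon$ in each block. Lemma 4, with $N\le C$, gives $\omega(\varepsilon)\le C^B\varepsilon^\alpha$.

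For the lower bound, apply Lemma 5 with $a=1$, $\zeta_1=z^0(x)$, $\lambda=\min(1,cR^2)$ and $\eta=\eta_0\varepsilon^\alpha$. The amplifier lies within distance $R/2$, and $\delta_1\le\min(\varepsilon,R/2)$. As in Theorem 1, a change of norm at most $\delta_1$ in the first block moves the bottleneck by $\delta_1e_1$, up to an error $m^{-1/8}$. This changes the output by at least $\delta_B/2=c\varepsilon^\alpha$. ∎

**Remark.** The two weight settings in the lower bound lie on a segment of length $c$ in the ball, on which $|g|\le C^B$. By Markov's polynomial inequality, a polynomial of degree $k$ that is bounded by $C^B$ on this segment is $C^Bk^2$-Lipschitz there. Hence no polynomial of fixed degree approximates $g$ with vanishing error as $m\to\infty$.

### 4.2 Each bottleneck squares the sample complexity

For independent uniform signs $\xi_i$, let
$$\mathfrak R(x_1,\dots,x_n)=\mathbb E_\xi\sup_{\mathcal W\in\mathbb B(R)}\frac1n\sum_i\xi_i\,g(\mathcal W;x_i).$$
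We say that the points are *shattered at scale $\gamma$* if, for some number $y_0$, every label vector with $|y_i-y_0|\le\gamma$ is fitted exactly by some $\mathcal W\in\mathbb B_2(R)$. This implies $\mathfrak R\ge\gamma$.

**Theorem 3 (Sample complexity).** Let $R>0$ and $m\ge(2^{2^B}nd)^C$. Each of the following holds with probability at least $1-p$.

(a) For all $x_1,\dots,x_n\in X$,
$$\mathfrak R(x_1,\dots,x_n)\le C^BM\,n^{-1/2^B},\qquad M^2=\frac1n\sum_i\langle z^0(x_i)\rangle^2.$$

(b) If $d\ge(2^{2^B}n)^C$, some $n$ points of $X$ with $\langle z^0(x_i)\rangle\le C$ are shattered at scale $c\,n^{-1/2^B}$.

(c) If $d=1$, a fixed set of $n$ equally spaced points, chosen before the initialization, is shattered at scale $c\,n^{-1/2^{B-1}}$.

The factor $M$ measures the size of the first bottleneck at initialization. For data independent of the initialization, $\mathbb EM^2\le r+1$.

Now fix $B$ and consider inputs with $\langle z^0(x)\rangle\le C$. Part (a) gives uniform convergence for Lipschitz losses from $O(\gamma^{-2^B})$ samples. For the converse, label the points in (b) by $y_0\pm\gamma$ at random. Any learner that sees at most $n/2$ of these noiseless labels has expected absolute error at least $\gamma/2$. So the dimension-free sample complexity of the ball is $\Theta(\gamma^{-2^B})$.

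*Proof of (a).* Let $\Phi_i$ be the linearization of the first block at $x_i$. Then $\|\Phi_i\|_{\rm op}\le C$. Let $\mathcal S\subset\mathbb R^n$ consist of the vectors
$$\Big((G_B+h_B)\circ\dots\circ(G_2+h_2)\big(z^0(x_i)+\Phi_i\Delta\big)\Big)_{i\le n},\qquad\|\Delta\|,\ \|h_b\|_{\mathcal H}\le R\sqrt L.$$
Put $N_i=C\langle z^0(x_i)\rangle$. By Lemmas 1, 2 and 4, the outputs of each network in $\mathbb B(R)$ differ from an element of $\mathcal S$ by at most $C^BN_im^{-c\alpha}\le C^BN_in^{-1/2^B}$ in coordinate $i$. It therefore suffices to bound the complexity of $\mathcal S$.

Fix $0<\varepsilon\le1$. Cover the ball of $\Delta$ at scale $\varepsilon^{2^{B-1}}$ in the seminorm $(n^{-1}\sum_i|\Phi_i\Delta|^2)^{1/2}$. Cover the ball of $h_b$ at scale $\varepsilon^{2^{B-b}}$ in the supremum norm on $S$.

Each of these seminorms has expectation at most $C$ under the corresponding standard Gaussian. For the first this follows from $\|\Phi_i\|_{\rm op}\le C$, and for the others from (2) and Lemma 9. By Lemma 7, the product cover has log-cardinality at most $CB\varepsilon^{-2^B}$.

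By Lemma 4, moving to the nearest point of the cover changes coordinate $i$ by at most
$$C^B\big(N_i\varepsilon+N_i^{1-\alpha}|\Phi_i(\Delta-\Delta')|^\alpha\big).$$
By Hölder's inequality, the root mean square of this quantity is at most $C^BM\varepsilon$. The elements of $\mathcal S$ themselves have root mean square at most $C^BM$, by Lemma 3(a). Dudley's entropy bound, truncated at $\tau=n^{-1/2^B}$, now gives
$$\mathfrak R\le C^BM\Big(\tau+\sqrt{B/n}\int_\tau^1\varepsilon^{-2^{B-1}}d\varepsilon\Big)\le C^BM(1+\sqrt B)\,\tau,$$
because $\tau^{-2^{B-1}}=\sqrt n$. This proves (a). ∎

*Proof of (b).* Use Lemma 5 with $a=1$, $\lambda=\min(1,cR^2)$ and $\eta=\eta_0n^{-1/2^B}$. Then
$$\delta_B=c\,n^{-1/2^B},\qquad(2^{2^B}n)^{-C}\le\delta_1\le\lambda/\sqrt n.$$

Consider the $d$ inputs $\sqrt d\,e_j$. With probability at least $1-p$, half of them satisfy $|z^0|\le C$. Since $d\ge2n(C/\delta_1)^r$, the pigeonhole principle gives $n$ of them, $x_1,\dots,x_n$, whose values $z^0(x_i)$ lie within $\delta_1/8$ of a common point $\zeta_1$ with $|\zeta_1|\le C$. This point depends only on the first block. Off this event, set $\zeta_1=0$.

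The $\hat x_i$ are unit vectors with pairwise inner products $1/(d+1)\le1/2$. Also $0\le\theta(1/(d+1))\le\theta(1)-1/2$. Their kernel matrix is therefore at least $I/2$, and by Lemma 1 the Gram matrix of the $\Phi_i$ is at least $I/4$. So there is a linear map $t\mapsto\Delta(t)$ with
$$\Phi_i\Delta(t)=\delta_1t_ie_1,\qquad\|\Delta(t)\|\le2\delta_1\sqrt n\le R/2\qquad(t\in[-1,1]^n).$$

With this change, the first block outputs $\zeta_1+\delta_1v_i$, where $|v_i-t_ie_1|\le1/7$. Lemma 5 gives
$$\big|(g(x_i)-\zeta_B)/\delta_B-t_i\big|\le\tfrac17+\tfrac17+\tfrac1{100}<\tfrac12.$$
The outputs are continuous in $t$. By Lemma 8, the points are shattered at scale $\delta_B/2$. ∎

*Proof of (c).* Take $\lambda$ as in (b), $\eta=\eta_0n^{-\alpha}$, $x_i=\lambda i/n$ and $\zeta_1=G_1(0)$. Then $\delta_1\le\lambda/n$. Let $q_t$ be the piecewise linear function with values $t_i$ at $x_i$, constant beyond the extreme points. On $[0,\lambda]$, put
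$$h_1=G_1(0)-G_1+\delta_1q_te_1,$$
and extend it by constants. On the event $A_1\le C$, Lemma 3(c) gives $\|h_1\|_{\mathcal H}^2\le C(\lambda+\delta_1^2n^2/\lambda)\le C\lambda$. Install $h_1$ and finish as in (b). ∎

### 4.3 Memorization in a fixed ball

Theorem 3 concerns small scales. With more bottlenecks, the scale becomes constant, on any separated data set.

**Theorem 4 (Threshold for memorization).** Let $n\ge16$. Fix $x_1,\dots,x_n\in X$ with $|x_i-x_j|\ge\sqrt d/n$ for $i\ne j$.

(a) Suppose $d_1=1$. There is a radius $R=R(L,r,p)$ such that, if
$$B\ge\log_2\log_2n+C,\qquad m\ge(2^{2^B}d)^C,$$
then with probability at least $1-p$ every $y\in[-1,1]^n$ is fitted exactly by some $\mathcal W\in\mathbb B_2(R)$.

(b) For any radius $R$ and any bottleneck widths at most $r$, if
$$B\le\log_2\log_2n-\log_2\log_2\log_2n-C,\qquad m\ge(nd)^C,$$
then with probability at least $1-p$ some $y\in\{\pm1\}^n$ is not fitted within $1/2$ by any $\mathcal W\in\mathbb B(R)$.

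At the threshold in (a), the width required is $(nd)^{O(1)}$. Taking all of $\{\pm1\}^d$ as data shows that *every Boolean function of $d$ bits lies within constant distance of a random network with $\log_2d+O(1)$ bottlenecks and width $2^{O(d)}$.*

*Proof.* For (b), fitting all signs within $1/2$ would give $\mathfrak R\ge1/2$. Since $M\le C$ with probability at least $1-p$, Theorem 3(a) would then force $CB2^B\ge\log_2n$. The assumption on $B$ excludes this.

For (a), leave the first block unchanged and put $z_i=z^0(x_i)\in\mathbb R$. Given the hidden layers, $z_i-z_j$ is Gaussian. By (1) and Lemma 1, its variance is at least
$$2^{1-L}|\hat x_i-\hat x_j|^2-4m^{-1/8}\ge cn^{-2}.$$
A union bound gives, with probability at least $1-p$,
$$\min_{i\ne j}|z_i-z_j|\ge cn^{-3},\qquad\max_i|z_i|\le C\sqrt n.$$
For $t\in[-1,1]^n$, let $q_t$ be the piecewise linear function with values $t_i$ at $z_i$, constant beyond the extreme points. Lemma 3(c) gives $\|q_t\|_{\mathcal H}^2\le Cn^5$.

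Next we cancel the random function of the second block on the whole line. Write
$$G_2(z)=q_0(z)+zq_1(z),\qquad q_0=G_2/\langle z\rangle^2,\qquad q_1=zG_2/\langle z\rangle^2.$$
Both $q_0$ and $q_1$ are bounded and Lipschitz in the angle $\vartheta=\arctan z$, with constant $CA_2$. Since
$$\int|q'(z)|^2\langle z\rangle^2dz=\int|dq/d\vartheta|^2d\vartheta,$$
Lemma 3(c) represents $G_2$ by an element of $\mathcal H$ of norm at most $CA_2$. We may assume $A_2\le C$.

Apply Lemma 5 with $a=2$, $\zeta_2=0$, $\eta=\eta_0$, $\lambda=2/\eta_0$ and $\zeta_B=0$. Then $\delta_B=2$, and the assumption on $B$ gives $\delta_2\le n^{-3}$. Install
$$h_2=-G_2+\delta_2q_te_1,$$
which has norm at most $C$. The second block outputs $\delta_2v_i$, where $|v_i-t_ie_1|\le C\sqrt n\,m^{-c}/\delta_2\le1/7$. As before, $|g(x_i)/2-t_i|<1/2$. The weights depend continuously on $t$, so Lemma 8 shows that every $y\in[-1,1]^n$ is attained. The total distance is at most $C$. ∎

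### 4.4 Universal approximation in a fixed ball

The phenomenon does not require a one-neuron bottleneck or a finite data set.

**Theorem 5 (Transition to universality).** Suppose $d_1=\dots=d_{B-1}=r\ge d$. There is a radius $R=R(L,r,p)$ with the following property. Let $B\ge C$, $m\ge\exp(C4^B)$ and $\varepsilon=\exp(-2^{B/20})$. With probability at least $1-p$, for every $1/\varepsilon$-Lipschitz function $y:[-1,1]^d\to[-1,1]$ there is $\mathcal W\in\mathbb B_2(R)$ with
$$\sup_{x\in[-1,1]^d}|g(\mathcal W;x)-y(x)|\le\varepsilon.$$

Such functions take arbitrary signs on $\lfloor1/\varepsilon\rfloor$ points. By Theorem 4(b), the order $\log\log(1/\varepsilon)$ for the number of bottlenecks is optimal.

*Proof.* Let $a=\lfloor9B/10\rfloor$. Blocks $1,\dots,a$ will shrink the domain, block $a+1$ will compute a small copy of the target, and the remaining blocks will amplify it.

Put $\zeta_0=0$, $\zeta_1=0$, and $\zeta_b=G_b(\zeta_{b-1})$ for $2\le b\le a+1$. By (5) in Appendix C, these points have second moments at most $C$. Chebyshev's inequality and a union bound let us assume that
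$$A_b+\langle\zeta_b\rangle\le Kb\qquad(1\le b\le a+1).$$

Apply Lemma 5 starting from $\zeta_{a+1}$, with $\eta=\eta_0$, $\lambda=2/\eta_0$ and $\zeta_B=0$. Write $\delta=\delta_{a+1}$. Then $\delta_B=2$ and
$$\exp(-C2^{B/10})\le\delta\le\exp(-c2^{B/10}).$$
For large $B$, any fixed positive power of $1/\delta$ therefore exceeds any expression of the form $C^B\varepsilon^{-C}$.

*Step 1: shrinking.* Let $D_0=\sqrt d$, let $D_1$ be a small constant, and put
$$D_b=\max(D_{b-1}^{5/4},\delta)\quad(b\ge2),\qquad\mu_b=D_b/D_{b-1}.$$
We construct $F_b=G_b+h_b$ with $F_b(\zeta_{b-1})=\zeta_b$ and
$$\|\nabla F_b(z)-\tfrac23\mu_bI\|_{\rm op}\le\tfrac13\mu_b\qquad(|z-\zeta_{b-1}|\le D_{b-1}).$$
For $b=1$, the symbol $I$ denotes the inclusion of $\mathbb R^d$ in $\mathbb R^r$.

For $b=1$, use (3) to mollify $G_1$ at a constant scale so that its gradient changes by at most $\mu_1/3$. On the ball, let $h_1$ equal $\frac23\mu_1Iz$ minus this mollification, plus the constant that makes $F_1(0)=0$. Lemma 3(b) gives $\|h_1\|_{\mathcal H}\le C$.

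For $2\le b\le a$, let $h_b$ agree on the ball with
$$\big(\tfrac23\mu_bI-\nabla G_b(\zeta_{b-1})\big)(z-\zeta_{b-1}).$$
By (3), the error in the gradient is at most $KbD_{b-1}^{1/3}$. If $D_1$ is small and $B$ is large, this is at most $D_{b-1}^{1/4}/3\le\mu_b/3$ for all these $b$. Lemma 3(b) gives $\|h_b\|_{\mathcal H}^2\le Cb^{r+3}D_{b-1}$, and the sum over $b\le a$ is at most $C$.

Each $F_b$ multiplies distances on its ball by a factor between $\mu_b/3$ and $\mu_b$, so it maps this ball into the next. Since $(5/4)^{9/10}>2^{1/10}$, we have $D_a=\delta$ for large $B$. Hence
$$V(x)=\big(F_a\circ\dots\circ F_1(x)-\zeta_a\big)/\delta$$
maps the cube into the unit ball, and $|V(x)-V(x')|\ge3^{-a}|x-x'|/\sqrt d$.

*Step 2: a small copy of the target.* The function $t\mapsto2\psi(te_1)$ vanishes at $0$ and has slope at least $7/4$ on $[-1,1]$. So there is a $1/\varepsilon$-Lipschitz function $\tilde y$, with values in $[-1,1]$, such that $2\psi(\tilde ye_1)=y$.

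The function $\tilde y\circ V^{-1}$ is Lipschitz with constant $\Lambda=3^a\sqrt d/\varepsilon$. Extend it to $\mathbb R^r$ with the same constant and with values in $[-1,1]$. Mollifying gives $q$ with $|q\circ V-\tilde y|\le\varepsilon/10$ and $C^{r+2}$ norm at most $C(\Lambda/\varepsilon)^{r+2}$. Choose $h_{a+1}$ with
$$h_{a+1}(\zeta_a+\delta v)=\delta q(v)e_1-\delta\,\nabla G_{a+1}(\zeta_a)v\qquad(|v|\le1).$$
By Lemma 3(b),
$$\|h_{a+1}\|_{\mathcal H}^2\le CB^{r+3}(\Lambda/\varepsilon)^{2r+4}\delta\le1.$$
By (3), the cascade $F_{a+1}\circ\dots\circ F_1$ outputs $\zeta_{a+1}+\delta v(x)$, where
$$|v(x)-\tilde y(x)e_1|\le\varepsilon/10+KB\delta^{1/3}\le\varepsilon/5.$$

*Step 3: amplifying.* Install $h_1,\dots,h_{a+1}$. By Lemma 2, and Lemma 4 applied to these blocks, the actual output of block $a+1$ differs from that of the cascade by at most $C^Bm^{-c\alpha}\le\delta\varepsilon/10$. Lemma 5 now gives
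$$|g(\mathcal W;x)-y(x)|\le2\cdot\tfrac98\cdot\tfrac3{10}\varepsilon+2\delta\le\varepsilon.$$
The total distance from initialization is at most $C$. None of the events used depends on $y$. ∎

## 5 Conclusion and discussion

For ReLU networks, as for linear ones, the behavior near initialization is governed by the number of bottlenecks rather than the depth. The dependence is much stronger: degree $B$ is replaced by Hölder exponent $2^{1-B}$ and sample complexity $\gamma^{-2^B}$.

In particular, a bounded distance from initialization cannot by itself guarantee generalization once there are about $\log_2\log n$ bottlenecks. In the setting of Theorem 4(a), the squared training loss with penalty $\lambda\|\mathcal W-\mathcal W_{\rm init}\|^2$ has minimum at most $\lambda R^2$, even for pure noise.

Three questions remain open here. First, our theorems describe what the ball contains, and not which point gradient descent selects. Second, the points in Theorem 3(b) depend on the initialization. For distributions fixed in advance, parts (a) and (c) place the exponent of the sample complexity between $2^{B-1}$ and $2^B$. Third, our mechanism uses the kink of ReLU, and we have not treated smooth activations.

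# Appendix

## A Proof of Lemma 1

Take a $1/m$-net of $S$ with at most $(3m)^{s+1}$ points. Write $y_\ell=W^{(\ell)}\varphi_{\ell-1}$ for the preactivations at initialization. For a point or pair of points in the net, each estimate below fails with probability at most $Ce^{-m^c}$. Since $m\ge(2s)^C$, a union bound makes them hold throughout the net.

1. Every weight matrix has operator norm at most $3\sqrt m$. Throughout the ball, $\varphi_\ell$ is then $C$-Lipschitz in $u$, and $\bar f$ is $C\sqrt m$-Lipschitz. By induction on $\ell$, a perturbation $\Delta$ causes changes satisfying $|\delta y_\ell|\le C$ and $|\delta\varphi_\ell|\le C/\sqrt m$.

2. Given the previous layers, $\varphi_\ell(u)\cdot\varphi_\ell(u')$ is an average of $m$ independent subexponential variables. Its mean is the product of the two previous norms and $\kappa_1$ of the previous cosine. As $\kappa_1$ is Lipschitz, Bernstein's inequality and induction show that it is within $Cm^{-1/4}$ of $\rho_\ell(u\cdot u')$.

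3. In particular, $|\varphi_{\ell-1}(u)|\ge1/2$. Given the previous layers, the coordinates of $y_\ell$ are independent Gaussians of variance at least $1/4$. So at most $Cm^{2/3}$ of them have modulus at most $m^{-1/3}$.

4. Let $\beta_\ell$ be the gradient of one output coordinate with respect to $\varphi_\ell$. Each entry is the inner product of a row of $W^{(L)}$ with a vector of norm at most $C$ determined by the hidden layers. Hence $\|\beta_\ell\|_\infty\le m^{1/100}$. Also $|\beta_\ell|\le C\sqrt m$.

5. Let $\Phi(u)$ be the derivative of $\bar f$ in the weights. By Lemma 6, the diagonal entries of $\Phi(u)\Phi(u')^*$ are within $Cm^{-1/5}$ of $\theta(u\cdot u')$. An off-diagonal entry has the form $w^\top Jw'$, where $w,w'$ are different rows of $W^{(L)}$. The matrix $J$ depends only on the hidden layers and has operator norm at most $C/m$, by item 1. Conditioning on everything except $w$ shows that this entry is at most $m^{-1/4}$ in modulus.

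Put
$$e_\ell=\sigma(y_\ell+\delta y_\ell)-\sigma(y_\ell)-\sigma'(y_\ell)\odot\delta y_\ell.$$
Its $j$th coordinate is at most $|\delta y_{\ell,j}|$ in modulus, and vanishes unless $|y_{\ell,j}|\le|\delta y_{\ell,j}|$. Split the coordinates according to whether $|y_{\ell,j}|\le m^{-1/3}$. Items 1 and 3 give
$$\|e_\ell\|_1\le Cm^{1/3}|\delta y_\ell|+m^{1/3}|\delta y_\ell|^2\le Cm^{1/3}.$$

Unrolling the layers, the linearization error in one output coordinate is exactly
$$\sqrt{2/m}\sum_{\ell<L}\beta_\ell\cdot\big(e_\ell+\sigma'(y_\ell)\odot\Delta^{(\ell)}\delta\varphi_{\ell-1}\big)+\Delta^{(L)}\delta\varphi_{L-1},$$
where the last term uses the corresponding row of $\Delta^{(L)}$. This is at most $Cm^{-1/6+1/100}+Cm^{-1/2}$.

Off the net, define $\Phi(u)$ using the nearest net point. By item 1 and (2), this adds at most $Cm^{-1/2}$ to each of the three errors. All are at most $m^{-1/8}$ for $m\ge C$. ∎

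## B Proof of Lemma 2

Let $\mathcal N$ be a $\tau$-net of $S$ with $\tau=m^{-1/(32r)}$ and at most $Cm^{1/32}$ points. We use the inequality $\|Q^{1/2}-Q'^{1/2}\|_{\rm op}\le\|Q-Q'\|_{\rm op}^{1/2}$ for positive semidefinite matrices.

*The map $T$.* Let $\Psi(u):\mathcal H\to\mathbb R^{s'}$ be evaluation at $u$. Stack $\Phi(u)$ and $\Psi(u)$ over $\mathcal N$ into operators $\boldsymbol\Phi$ and $\boldsymbol\Psi$. By Lemma 1, the matrices $Q=\boldsymbol\Phi\boldsymbol\Phi^*$ and $Q'=\boldsymbol\Psi\boldsymbol\Psi^*$ differ by at most $Cm^{-3/32}$ in operator norm.

Take polar decompositions $\boldsymbol\Phi=Q^{1/2}U$ and $\boldsymbol\Psi=Q'^{1/2}U'$, and put $T=U^*U'$. This is a contraction, and
$$\boldsymbol\Phi T=Q^{1/2}U',\qquad\boldsymbol\Psi T^*=Q'^{1/2}U.$$
So $\boldsymbol\Phi T-\boldsymbol\Psi$ and $\boldsymbol\Psi T^*-\boldsymbol\Phi$ have operator norm at most $Cm^{-3/64}$. By (2) and Lemma 1, moving from $u$ to its nearest net point changes $\Phi(u)$ and $\Psi(u)$ by at most $C(\tau+m^{-1/8})^{1/2}$. Hence, throughout $S$,
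$$\|\Phi(u)T-\Psi(u)\|_{\rm op}+\|\Psi(u)T^*-\Phi(u)\|_{\rm op}\le m^{-c}.$$

*The coupling.* Given the hidden layers, the values of $\bar f(\mathbf W_{\rm init};\cdot)$ on $\mathcal N$ can be written as $Q_0^{1/2}Z$. Here $Q_0$ is their covariance and $Z$ is standard Gaussian. Define $G$ on $\mathcal N$ by $Q_0'^{1/2}Z$, where $Q_0'$ is the covariance prescribed by $\rho$. Extend $G$ to $S$ by its conditional law.

Restrict to hidden layers satisfying items 1 and 2 of Appendix A. The expected squared distance between the two vectors on $\mathcal N$ is then at most $Cm^{1/32-3/32}$. Both fields have increments of variance at most $C|u-u'|^2$. By Lemma 9, their $1/2$-Hölder norms have bounded expectation. The expected supremum of their difference on $S$ is therefore at most $C(m^{-1/32}+\sqrt\tau)$. Markov's inequality, Lemma 1 and homogeneity give the two approximation bounds.

*Regularity of $G$.* Write $\rho(t)=\sum_k\gamma_kt^k$ with $\gamma_k\ge0$. Since $\kappa_1'=\kappa_0$, the chain rule gives $\rho'(1)=1$ and $1-\rho'(t)\le L\arccos t$. Taking $t=1-1/J$ yields
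$$\sum_{k>J}k\gamma_k\le CJ^{-1/2}.$$

The homogeneous extension of $G$ has feature map $v\mapsto(\sqrt{\gamma_k}\,|v|u^{\otimes k})_k$, where $u=v/|v|$. On $S$, the derivative of $|v|u^{\otimes k}$ has norm at most $C\sqrt{k+1}$ and is $C(k+1)$-Lipschitz. Summing over dyadic ranges of $k$, we obtain
$$\mathbb E\|\nabla G(u)-\nabla G(u')\|^2\le C\sum_k\gamma_k\min\big(k+1,\ (k+1)^2|u-u'|^2\big)\le C|u-u'|.$$
By Lemma 9, $G$ has a continuously differentiable version whose gradient has a $C^{1/3}(S)$ norm with bounded second moment. The gradient is homogeneous of degree zero, and $z\mapsto(z,1)/\langle z\rangle$ is $1$-Lipschitz. This gives (3), with $A$ a constant multiple of one plus that norm. ∎

## C Lemmas for deep bottleneck networks

*Proof of Lemma 4.* Put $N_b=N\prod_{j=2}^b(CA_j)$, with $C$ large. By Lemma 3(a), $N_b$ bounds both $\langle z_b\rangle$ and $\langle z_b'\rangle$. The same lemma shows that $e_b=|z_b-z_b'|/N_b$ satisfies
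$$e_b\le\max(\sqrt{e_{b-1}},\varepsilon_b).$$
Iterating gives $e_B\le\max_b\varepsilon_b^{2^{b-B}}$. By independence and Markov's inequality, $N_B\le C^BN$ with probability at least $1-p$. ∎

*Proof of Lemma 5.* Define $\zeta_b=G_b(\zeta_{b-1})$ for $b>a$. Since $G_b$ is independent of $\zeta_{b-1}$,
$$\mathbb E|\hat\zeta_b|^2=\frac{d_b\,\mathbb E|\hat\zeta_{b-1}|^2+1}{d_b+1}\le\max\big(1,\mathbb E|\hat\zeta_{b-1}|^2\big).\tag{5}$$
Write $j=B-b$. By Chebyshev's inequality and a union bound, we may assume that
$$A_b+\langle\zeta_{b-1}\rangle+\langle\zeta_b\rangle\le K(j+1)\qquad(a<b\le B).$$
We may also assume the conclusion of Lemma 2 for all these blocks, because $B-a\le C/\delta_a$ and $m\ge\delta_a^{-C}$.

Let $Pv=v_1e_1$, in the appropriate dimensions. Lemma 3(b), with $D=2\delta_{b-1}$, gives $h_b$ such that
$$h_b(\zeta_{b-1}+\delta_{b-1}v)=\delta_bPv\qquad(|v|\le2),$$
$$\|h_b\|_{\mathcal H}^2\le C(j+1)^{r+1}\frac{\delta_b^2}{\delta_{b-1}}=C(j+1)^{r+1}2^{1-j}\lambda.$$
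The sum over $b$ is at most $C\lambda$, independently of $B$.

In the coordinates $v_b=(z_b-\zeta_b)/\delta_b$, the map $G_b+h_b$ acts on $\{|v|\le2\}$ as $P+\mathcal E_b$, where
$$\mathcal E_b(v)=\frac{G_b(\zeta_{b-1}+\delta_{b-1}v)-G_b(\zeta_{b-1})}{\delta_b}.$$
We have $\mathcal E_b(0)=0$. Its Lipschitz constant $l_b$ is at most $A_b\delta_{b-1}/\delta_b\le K(j+1)\eta^{2^j}$. Choose $\eta_0$ so that $\sum_bl_b\le1/10$ for every $B$. Then $\prod_b(1+l_b)\le9/8$.

An orbit starting in $\{|v|\le3/2\}$ therefore stays in $\{|v|\le27/16\}$. Let $\psi$ be the composition of the maps $P+\mathcal E_b$. It vanishes at $0$. Since $P\circ P=P$, induction shows that $\psi(v)-v_1$ has Lipschitz constant at most $\prod_b(1+l_b)-1\le1/8$.

Install the functions $h_b$. By Lemma 2, block $b$ adds an error of at most $C(j+1)m^{-c}/\delta_b$ to $v_b$. The accumulated error is at most
$$C(B-a)^2m^{-c}/\delta_a\le\delta_a.$$
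By induction, the actual orbit stays in $\{|v|\le2\}$, where these estimates apply. This proves the stated approximation.

Finally, $|\zeta_B|\le K$. By (4), subtracting this constant from $h_B$ costs at most $C$. ∎

## D Technical lemmas

**Lemma 6 (Theorem 3.1 of [3]).** For a block with scalar output, let $u,u'\in S$ and $\varepsilon,\delta\in(0,1)$. If $m\ge C\varepsilon^{-4}\log(2/\delta)$, then with probability at least $1-\delta$,
$$\big|\nabla_{\mathbf W}\bar f(\mathbf W_{\rm init};u)\cdot\nabla_{\mathbf W}\bar f(\mathbf W_{\rm init};u')-\theta(u\cdot u')\big|\le L\varepsilon.$$

**Lemma 7 (Dual Sudakov inequality; see [12]).** Let $\|\cdot\|_*$ be a seminorm on a Hilbert space, with finite positive expectation $w$ under the associated standard Gaussian. The Hilbert ball of radius $R$ contains a $\delta$-net for $\|\cdot\|_*$ of log-cardinality at most $\log2+8R^2w^2/\delta^2$.

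*Proof.* Take points of the ball at pairwise seminorm distance greater than $\delta$, and multiply them by $4w/\delta$. The seminorm balls of radius $2w$ around the resulting points are disjoint. By Markov's inequality and the Cameron–Martin formula, each has Gaussian measure at least $\frac12\exp(-8R^2w^2/\delta^2)$. This bounds the size of a maximal separated set, which is a net. ∎

**Lemma 8.** If $Y:[-1,1]^n\to\mathbb R^n$ is continuous and $\|Y(t)-t\|_\infty\le1/2$, then its image contains $[-1/2,1/2]^n$.

*Proof.* For $y$ in the smaller cube, apply Brouwer's fixed point theorem to $t\mapsto y+t-Y(t)$. ∎

**Lemma 9 (Kolmogorov's criterion for Gaussian fields; see [12]).** Let $Z$ be a centered Gaussian field on a sphere of dimension at most $r$. Suppose that $\mathbb EZ(u)^2\le C$ and $\mathbb E(Z(u)-Z(u'))^2\le C|u-u'|^{2\gamma}$, with $0<\gamma\le1$. For every $0<\gamma'<\gamma$, the field has a version whose $C^{\gamma'}$ norm has second moment bounded in terms of $C,r,\gamma,\gamma'$ alone.
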